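\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\sfw}{\texttt{1-SFW}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\gap}{\mathcal{G}}
\newcommand{\tF}{\tilde F}
\newcommand{\tD}{\tilde\Delta}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof for One Sample Stochastic Frank-Wolfe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \sfw{} method of Zhang, Shen, Mokhtari, Hassani and Karbasi draws one sample
per iteration, from a distribution that may depend on the decision variable. It
needs $\mathcal O(1/\epsilon^2)$ samples for convex minimization and for
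$(1-1/e)$-approximate monotone DR-submodular maximization, and
$\mathcal O(1/\epsilon^3)$ samples for non-convex stationarity. The original
analysis solves a nonlinear recursion by induction with a tuned constant. We
replace it by one observation: the gradient error is an average of one-step errors
with \emph{nondecreasing} weights. The noise and the bias of this average then take
one line each. This recovers all three guarantees for the same algorithm and
parameters, with smaller constants. We also show that an unbiasedness property,
used in the original proof but missing from its list of assumptions, cannot be
dropped, and that adding a score term to the stochastic gradient makes it
unnecessary.
\end{abstract}

\section{Introduction}

Frank-Wolfe methods access the feasible set through linear optimization
\citep{fw56,jaggi13}. Their analysis with inexact gradients is routine once the
gradient error is known to decay. When only one sample is drawn per iteration,
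proving this decay is the main task. \citet{zhang20} did so for their \sfw{} method
on the \emph{non-oblivious} problem
\begin{equation}\label{eq:problem}
\min_{x\in\K}F(x),\qquad F(x)=\E_{z\sim p(z;x)}[\tF(x;z)],
\end{equation}
and on its maximization counterpart. The problem is called \emph{oblivious} when
$p$ does not depend on $x$.

In the non-oblivious case, \sfw{} draws its sample at one point and uses it to
estimate the gradient at another, which creates a bias. Zhang et al.\ expand the
mean squared error $A_t$ into five terms, bound each of them, and arrive at
\begin{equation}\label{eq:old}
A_{t+1}\le(1-t^{-\alpha})^2A_t+c_1t^{-2\alpha}+c_2t^{-2\alpha}\sqrt{A_t},
\end{equation}
where the square root is due to the bias. They then verify $A_t\le Ct^{-\alpha}$ by
induction, taking for $C$ the maximum of three expressions chosen to make the
induction close. This suggests the following question.
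\begin{quote}
\textit{Can the decay rate be read directly from the estimator, bias included,
without solving a recursive inequality?}
\end{quote}
It can. Before it is squared, the error is exactly a weighted average of one-step
errors, and the weights are nondecreasing in time. No weight exceeds the last one,
which bounds the noise. The larger weights fall on the smaller biases, so the total
bias is at most what a plain average would give. In the convex and submodular
settings the weights are in fact all equal. Table~\ref{tab} compares this argument
with the closest earlier ones.

\begin{table}[t]
\centering\small
\caption{Analyses of the gradient error in one-sample Frank-Wolfe methods}
\label{tab}
\begin{tabular}{|l|c|c|l|}
\hline
\textbf{Ref.}&\textbf{momentum}&\textbf{non-oblivious}&\textbf{argument}\\\hline
\citet{zhang20}&$(t-1)^{-\alpha}$&yes&recursion \eqref{eq:old}, induction\\\hline
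\citet{xie20}&$(t+1)^{-\alpha}$&no&unrolling, induction\\\hline
\citet{ransom}&constant&no&unrolling, geometric sums\\\hline
This paper&$(t-1)^{-\alpha}$&yes&unrolling, monotone weights\\\hline
\end{tabular}
\end{table}

We recall the algorithm in Section~\ref{sec:alg}, state the guarantees in
Section~\ref{sec:main}, and treat the oblivious variant in Section~\ref{sec:obl}.
The new argument is in Appendix~\ref{app:lemma}. The standard Frank-Wolfe steps
that complete the proof are in Appendix~\ref{app:thm}. No result of the cited
papers is used without proof.

\section{Related Work}

The estimator of \sfw{} combines the recursive momentum of \citet{storm} with the
Hessian-based estimate of the gradient variation due to \citet{hassani19}. An
account of the method appears in the monograph of \citet{braun22}. For oblivious
problems with a gradient oracle there is no bias, and the mean squared error obeys
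a linear recursive inequality; see, e.g., \citet{akhtar21}. The analysis closest to
ours is that of \citet{xie20}, also for oblivious problems. They write the error as
a sum of martingale differences and control the sum of their squared sizes by
induction, obtaining high-probability bounds.

Unrolling a momentum error and treating its noise and bias separately is a known
technique. It is used by \citet{cm20} with constant momentum, and more recently by
\citet{luo26} and \citet{cj26}. \citet{ransom} unroll the error of a Frank-Wolfe
variant whose random step lengths make the corrections unbiased. Bounding a sum of
squared weights by the largest weight is familiar from Q-learning
\citep[Lemma~4.1]{jin18}, where the accompanying weighted sum is again handled by
induction.

Our contribution is the observation that, for the schedules of \sfw, monotonicity
of the weights settles both the noise and the non-oblivious bias, for all
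$\alpha\in(0,1]$ at once. The passage from the gradient error to the convergence
rates is not new. It follows \citet{jaggi13}, \citet{lj16}, \citet{bian17} and
\citet{mokhtari18}, as it does in \citet{zhang20}.

\section{One Sample SFW Algorithm}\label{sec:alg}

Throughout, $\tF$ and $\log p$ are twice continuously differentiable in $x$. As in
\citet{zhang20}, the integral defining $F$ may be differentiated twice under the
integral sign. Writing $q=\nabla\log p(z;x)$, the product rule gives
\begin{equation}\label{eq:derivs}
\nabla F(x)=\E_{z\sim p(z;x)}[\nabla\tF+\tF q],\qquad
\nabla^2F(x)=\E_{z\sim p(z;x)}[H(x;z)],
\end{equation}
where
\[
H=\tF qq^\top+\nabla\tF\,q^\top+q\,\nabla\tF^\top+\nabla^2\tF+\tF\,\nabla^2\log p .
\]
We write $\|\cdot\|$ for the Euclidean or spectral norm, and
$\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. The symbol $\E_t$ denotes expectation conditional
on rounds $1,\dots,t-1$. These rounds determine $x_t$.

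\subsection{Gradient approximation}

Let $y_1=x_1$. For $t\ge2$, draw $y_t$ uniformly from the segment $[x_{t-1},x_t]$.
Round $t$ draws one sample $z_t\sim p(z;y_t)$ and computes
$g_t=\nabla\tF(x_t;z_t)$. The gradient estimate is $d_1=g_1$ and, for $t\ge2$,
\begin{equation}\label{eq:d}
d_t=(1-\rho_t)(d_{t-1}+\tD_t)+\rho_tg_t,\qquad
\tD_t=H(y_t;z_t)(x_t-x_{t-1}).
\end{equation}
This is the Exact Hessian Option, for which Zhang et al.\ state their theorems.
Integrating $\nabla^2F$ along the segment and using \eqref{eq:derivs}, we get
\begin{equation}\label{eq:delta}
\E_t\tD_t=\nabla F(x_t)-\nabla F(x_{t-1}).
\end{equation}

\subsection{Variable update}

The method runs for $T$ rounds. For minimization it starts at any $x_1\in\K$ and
sets
\begin{equation}\label{eq:min}
x_{t+1}=x_t+\eta_t(v_t-x_t),\qquad v_t\in\argmin_{v\in\K}\langle d_t,v\rangle,
\qquad \eta_t\in[0,1].
\end{equation}
For DR-submodular maximization it starts at $x_1=0$ and sets
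\begin{equation}\label{eq:max}
x_{t+1}=x_t+\eta_tv_t,\qquad v_t\in\argmax_{v\in\K}\langle d_t,v\rangle,
\qquad \eta_t=1/T.
\end{equation}

\section{Main Results}\label{sec:main}

\begin{assump}\label{as:set}
The set $\K\subseteq\mathbb R^d$ is convex and compact. Its diameter is $D$, and
$R=\max_{x\in\K}\|x\|$.
\end{assump}

Put $(\Omega,M)=(\K,D)$ under \eqref{eq:min}, and
$(\Omega,M)=(\operatorname{conv}(\K\cup\{0\}),R)$ under \eqref{eq:max}. In both
cases the iterates stay in $\Omega$ and $\|x_{t+1}-x_t\|\le M\eta_t$. The outputs
are feasible, since under \eqref{eq:max} the point $x_{T+1}$ is the mean of
$v_1,\dots,v_T$.

\begin{assump}\label{as:bounds}
For all $x\in\Omega$ and all $z$, we have $|\tF|\le B$, $\|\nabla\tF\|\le G$ and
$\|\nabla^2\tF\|\le L$. For $z\sim p(z;x)$, we have
$\E\|\nabla\log p\|^4\le G^4$ and $\E\|\nabla^2\log p\|^2\le L^2$.
\end{assump}

\begin{assump}\label{as:unbiased}
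For all $x\in\Omega$, we have $\E_{z\sim p(z;x)}[\nabla\tF(x;z)]=\nabla F(x)$.
\end{assump}

Assumptions~\ref{as:set} and~\ref{as:bounds} are Assumptions 1--4 of
\citet{zhang20}, imposed on the set where the iterates lie.
Assumption~\ref{as:unbiased} is not on their list, but they assert it in their
Section~3.2 and use it in the proof of their Lemma~2. Without it the theorems are
false. Remarks~\ref{rem:counter} and~\ref{rem:score} give a counterexample and a
repair.

Applying the triangle inequality in $L^2$ to $H$, and then Cauchy--Schwarz, we
obtain for $z\sim p(z;x)$\footnote{Lemma~1 of \citet{zhang20} prints the definition
of $\bar L$ without the square root. Their next display and their proofs use it as
defined here.}
\begin{equation}\label{eq:H}
\|H(x;z)\|_{L^2}\le BG^2+2G^2+L+BL
\le\bar L:=\sqrt{4B^2G^4+16G^4+4L^2+4B^2L^2}.
\end{equation}
By \eqref{eq:derivs}, $\nabla F$ is therefore $\bar L$-Lipschitz on $\Omega$. Note
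also that $L\le\bar L/2$. All three guarantees rest on the next lemma.

\begin{lemma}\label{lem}
Let Assumptions~\ref{as:set}--\ref{as:unbiased} hold. Let $\alpha\in(0,1]$,
$\rho_t=(t-1)^{-\alpha}$ and $\eta_t\le t^{-\alpha}$. Then for $1\le t\le T$,
\[
\E\|d_t-\nabla F(x_t)\|^2\le C_\alpha t^{-\alpha},\qquad
C_\alpha=2^\alpha(G+2M\bar L)^2 .
\]
\end{lemma}

The three theorems below are Theorems 1--3 of \citet{zhang20}, with $C_\alpha$ in
place of their constant $C$. We always have $C_\alpha\le C$
(Appendix~\ref{app:const}). Moreover, $C_\alpha$ is quadratic in $M\bar L$, whereas
$C$ is quartic.

\subsection{Convex Minimization}

\begin{theorem}[Convex]\label{thm:convex}
Let Assumptions~\ref{as:set}--\ref{as:unbiased} hold, and let $F$ be convex on $\K$
with minimizer $x^*$. Update \eqref{eq:min} with $\rho_t=(t-1)^{-1}$ and
$\eta_t=t^{-1}$ gives
\[
\E[F(x_{T+1})-F(x^*)]\le\frac{2\sqrt{C_1}D}{\sqrt T}+\frac{\bar LD^2(1+\ln T)}{2T}.
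\]
\end{theorem}

\subsection{Non-Convex Minimization}

Stationarity is measured by the Frank-Wolfe gap
$\gap(x)=\max_{v\in\K}\langle\nabla F(x),x-v\rangle$. The output $x_o$ is drawn
uniformly from $x_1,\dots,x_T$.

\begin{theorem}[Non-Convex]\label{thm:nonconvex}
Let Assumptions~\ref{as:set}--\ref{as:unbiased} hold. Update \eqref{eq:min} with
$\rho_t=(t-1)^{-2/3}$ and $\eta_t=T^{-2/3}$ gives
\[
\E[\gap(x_o)]\le\frac{2B+\frac32\sqrt{C_{2/3}}\,D}{T^{1/3}}
+\frac{\bar LD^2}{2T^{2/3}}.
\]
\end{theorem}

\subsection{Monotone DR-Submodular Maximization}

Let $\mathcal X=\prod_i[0,c_i]$ be a box containing $\K$. A differentiable function
$F:\mathcal X\to\mathbb R_{\ge0}$ is monotone and DR-submodular if
$\nabla F(x)\ge\nabla F(y)\ge0$ whenever $x\le y$, with all inequalities
coordinatewise.

\begin{theorem}[Submodular]\label{thm:sub}
Let Assumptions~\ref{as:set}--\ref{as:unbiased} hold, let $F$ be monotone and
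DR-submodular, and let $x^*$ maximize $F$ on $\K$. Update \eqref{eq:max} with
$\rho_t=(t-1)^{-1}$ gives
\[
\E[F(x_{T+1})]\ge(1-1/e)F(x^*)-\frac{4R\sqrt{C_1}}{\sqrt T}-\frac{\bar LR^2}{2T}.
\]
\end{theorem}

\begin{remark}[Assumption~\ref{as:unbiased} cannot be dropped]\label{rem:counter}
Take $\K=[0,\frac12]$, $z\sim\mathrm{Bernoulli}(x+\frac14)$ and $\tF(x;z)=2z-x$.
Assumptions~\ref{as:set} and~\ref{as:bounds} hold and $F(x)=x+\frac12$, but
$g_t=-1$. As long as the iterate has not moved, $\tD_t=0$ and $d_t=-1$. Hence
\eqref{eq:min} started at $\frac12$ never moves, and both its suboptimality and its
gap stay at $\frac12$. Likewise, \eqref{eq:max} stays at $0$, where $F$ is half of
its maximum. All three conclusions fail for large $T$, whatever the constant.
\end{remark}

\begin{remark}[A score term makes it unnecessary]\label{rem:score}
Using the same single sample, redefine
\[
g_t=\nabla\tF(x_t;z_t)+\tF(y_t;z_t)\nabla\log p(z_t;y_t).
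\]
Our proofs use only the two properties of $g_t$ listed in \eqref{eq:g} below. The
first now holds with $(1+B)G$ in place of $G$, and the second follows from
\eqref{eq:derivs}. For this variant, Lemma~\ref{lem} and
Theorems~\ref{thm:convex}--\ref{thm:sub} therefore hold under
Assumptions~\ref{as:set} and~\ref{as:bounds} alone, with
$C_\alpha=2^\alpha((1+B)G+2M\bar L)^2$.
\end{remark}

\section{Oblivious Setting}\label{sec:obl}

When $p$ does not depend on $x$, Assumption~\ref{as:unbiased} is automatic. In this
case \citet{zhang20} use $\tD_t=\nabla\tF(x_t;z_t)-\nabla\tF(x_{t-1};z_t)$, and no
second derivatives are needed. Here is their Theorem~4 with explicit constants.

\begin{theorem}\label{thm:obl}
Let Assumption~\ref{as:set} hold. Suppose that on $\Omega$, for every $z$, we have
$|\tF|\le B$ and $\|\nabla\tF\|\le G$, and that $\nabla\tF(\cdot\,;z)$ is
$L$-Lipschitz. Then the oblivious variant satisfies the bounds of
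Theorems~\ref{thm:convex}--\ref{thm:sub} in the respective settings, with $\bar L$
replaced by $L$ and $C_\alpha=2^\alpha(G+ML)^2$.
\end{theorem}

\section{Conclusion}

The gradient error of \sfw{} is an average with nondecreasing weights. This fact
controls both its variance and the bias caused by reusing a sample, so the
non-oblivious case needs no nonlinear recursion and no tuned constant. The convex,
non-convex and DR-submodular guarantees then follow by summing the usual one-step
inequalities.

\appendix

\section{Proof of Lemma~\ref{lem}}\label{app:lemma}

Let $e_t=d_t-\nabla F(x_t)$. By Assumption~\ref{as:bounds}, and by
Assumption~\ref{as:unbiased} at the point $y_t$,
\begin{equation}\label{eq:g}
\|g_t\|_{L^2}\le G,\qquad
\E_tg_t=\E_t\big[\nabla F(y_t)+\nabla\tF(x_t;z_t)-\nabla\tF(y_t;z_t)\big].
\end{equation}
In particular $e_1=g_1-\E g_1$, so $\E\|e_1\|^2\le G^2$. From now on let $t\ge2$.

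\paragraph{One step.}
Put $h_t=g_t+(\rho_t^{-1}-1)\tD_t$, so that \eqref{eq:d} reads
$d_t=(1-\rho_t)d_{t-1}+\rho_th_t$. Define the noise $m_t=h_t-\E_th_t$ and the bias
$b_t=\E_tg_t-\nabla F(x_t)$. By \eqref{eq:delta},
\begin{equation}\label{eq:e}
e_t=(1-\rho_t)e_{t-1}+\rho_t(m_t+b_t).
\end{equation}
Since $\|x_t-x_{t-1}\|\le M\eta_{t-1}\le M\rho_t$, \eqref{eq:H} and \eqref{eq:g}
give
\begin{equation}\label{eq:mb}
\|m_t\|_{L^2}\le\|h_t\|_{L^2}\le G+M\bar L,\qquad
\|b_t\|\le(\bar L+L)\,\E_t\|x_t-y_t\|\le\tfrac34M\bar L\rho_t .
\end{equation}
The last step uses $L\le\bar L/2$ and $\E_t\|x_t-y_t\|=\frac12\|x_t-x_{t-1}\|$.

\paragraph{Averaging.}
Because $\rho_2=1$, identity \eqref{eq:e} makes $e_t$ a convex combination:
\[
e_t=\sum_{s=2}^tw_s(m_s+b_s),\qquad w_s=\rho_s\prod_{j=s+1}^t(1-\rho_j),\qquad
\sum_{s=2}^tw_s=1 .
\]
The weights are nondecreasing, since
$w_s/w_{s+1}=(s^\alpha-1)/(s-1)^\alpha\le1$ by subadditivity of
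$u\mapsto u^\alpha$. Hence, with $n=t-1$,
\begin{align}
\sum_sw_s^2&\le w_t=\rho_t,\label{eq:w1}\\
\sum_sw_s\rho_s&\le\frac1n\sum_{k=1}^nk^{-\alpha}
\le\Big(\frac1n\sum_{k=1}^nk^{-2}\Big)^{\alpha/2}\le\tfrac43\sqrt{\rho_t}.
\label{eq:w2}
\end{align}
The first step of \eqref{eq:w2} is Chebyshev's sum inequality, obtained by summing
$(w_r-w_s)(\rho_r-\rho_s)\le0$ over all $r,s$. The second is Jensen's inequality,
and the third uses $\pi^2/6<(4/3)^2$.

The $m_s$ are martingale differences, so they are orthogonal in $L^2$. By
\eqref{eq:mb}--\eqref{eq:w2},
\[
\|e_t\|_{L^2}\le(G+M\bar L)\Big(\sum_sw_s^2\Big)^{1/2}
+\tfrac34M\bar L\sum_sw_s\rho_s\le(G+2M\bar L)\sqrt{\rho_t}.
\]
The lemma follows because $\rho_t\le2^\alpha t^{-\alpha}$.\qed

\section{Proofs of Theorems~\ref{thm:convex}--\ref{thm:obl}}\label{app:thm}

Each of the three schedules has $\eta_t\le t^{-\alpha}$ for $t\le T$. By
Lemma~\ref{lem} and comparison with an integral,
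\begin{equation}\label{eq:avg}
\frac1T\sum_{t=1}^T\E\|e_t\|\le\frac{\sqrt{C_\alpha}}{1-\alpha/2}\,T^{-\alpha/2}.
\end{equation}
Under \eqref{eq:min}, the choice of $v_t$ gives
$\langle\nabla F(x_t),v_t-v\rangle\le\langle e_t,v-v_t\rangle\le D\|e_t\|$ for
every $v\in\K$. Take $v$ to attain $\gap(x_t)$. Since $\nabla F$ is
$\bar L$-Lipschitz,
\begin{equation}\label{eq:step}
\gap(x_t)\le\frac{F(x_t)-F(x_{t+1})}{\eta_t}+D\|e_t\|+\frac{\bar LD^2\eta_t}{2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $r_t=F(x_t)-F(x^*)$. Convexity gives $r_t\le\gap(x_t)$, so \eqref{eq:step}
with $\eta_t=1/t$ yields
\[
t\,r_{t+1}-(t-1)\,r_t\le D\|e_t\|+\frac{\bar LD^2}{2t}.
\]
Average over $t\le T$. The left side becomes $r_{T+1}$. Now apply \eqref{eq:avg}
with $\alpha=1$, together with $\sum_{t\le T}1/t\le1+\ln T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
Average \eqref{eq:step} over $t\le T$ with $\eta_t=T^{-2/3}$. Since $|F|\le B$, the
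first term on the right telescopes to at most $2BT^{-1/3}$. Now apply
\eqref{eq:avg} with $\alpha=2/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Let $r_t=F(x^*)-F(x_t)$, and let $u=\max(x^*-x_t,0)$ coordinatewise. Then
$0\le u\le x^*\le x_t+u$ and $x_t+u\in\mathcal X$. Since $\nabla F$ is nonnegative
and order-reversing,
\[
r_t\le F(x_t+u)-F(x_t)\le\langle\nabla F(x_t),u\rangle
\le\langle\nabla F(x_t),x^*\rangle\le\langle\nabla F(x_t),v_t\rangle+2R\|e_t\|,
\]
where the last step uses the choice of $v_t$. As $\nabla F$ is $\bar L$-Lipschitz,
\[
r_{t+1}\le\Big(1-\frac1T\Big)r_t+\frac{2R\|e_t\|}{T}+\frac{\bar LR^2}{2T^2}.
\]
Iterating, and using $r_1\le F(x^*)$ and $(1-1/T)^T\le1/e$, we get
\[
r_{T+1}\le\frac{F(x^*)}{e}+\frac{2R}{T}\sum_{t=1}^T\|e_t\|+\frac{\bar LR^2}{2T}.
\]
Now apply \eqref{eq:avg} with $\alpha=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obl}]
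Here $\nabla F$ is $L$-Lipschitz and \eqref{eq:delta} still holds. In place of
\eqref{eq:mb} we have $\|m_t\|_{L^2}\le\|h_t\|_{L^2}\le G+ML$ and $b_t=0$. So
\eqref{eq:w1} alone gives Lemma~\ref{lem} with $C_\alpha=2^\alpha(G+ML)^2$, and the
three proofs above apply with $L$ in place of $\bar L$.
\end{proof}

\section{Comparison of Constants}\label{app:const}

This appendix is not needed for the proofs. It checks that our bounds imply the
original ones. With $\kappa=2/(2-2^{-\alpha}-\alpha)$, the constant in Lemma~2 and
Theorems 1--3 of \citet{zhang20} is
\[
C=\max\big\{\kappa(2G+M\bar L)^2,\ \kappa^4,\ [2M(\bar L+L)]^4\big\}.
\]
The geometric mean of the last two entries gives $\sqrt C\ge2\kappa M\bar L$. Thus
\[
G+2M\bar L=\tfrac12(2G+M\bar L)+\tfrac32M\bar L\le\theta\sqrt C,\qquad
\theta=\frac1{2\sqrt\kappa}+\frac3{4\kappa}.
\]
If $\alpha\le2/3$, then $2^{-\alpha}\ge1-\alpha$ gives $\kappa\ge2$ and
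$\theta\le3/4$. If $\alpha\ge2/3$, then $2^{-\alpha}\ge1/2$ gives $\kappa\ge9/4$
and $\theta\le2/3$. In both cases $2^\alpha\theta^2\le1$, so $C_\alpha\le C$.

\end{document}
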